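# Minimal Depth and Sharp Rates of Constructive Approximation for Sparse Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chi (2025) proved that o1Neuro, a greedily trained network of indicator neurons with two inputs each, approximates sums of $k$-way interactions when it has $2+\lceil\log_2k\rceil$ hidden layers and the features have a bounded density. No rate was given. We strengthen this theorem in three ways, for every fan-in $w\ge2$ and without distributional assumptions. (1) Minimal depth: $L$ layers suffice if and only if $k\le w^L$. (2) Sharp rates: for interactions of Hölder smoothness $s$, the worst-case squared error with $M$ output neurons and learning rate $\gamma$ is $(1+\gamma M)^{-2s/d}$ up to a logarithm, where $d$ is an explicit function of $(k,w,L)$. The lower bound holds for every way of selecting neurons. The upper bound is free of the ambient dimension. It holds for every greedy selection on an explicit range of $s$, and for a particular weak greedy selection whenever $s<d/2$. For $w=2$, the minimal depth is polynomially slower than the classical rate, and one more layer removes the loss. (3) Sure convergence: two random candidates per neuron can replace the global maximization, with the exponent and smoothness range that we obtain for general greedy selections.

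## 1 Introduction

Most approximation theorems for neural networks assert that suitable weights exist. A constructive theorem must also show that a given training procedure finds them. An architecture that represents a function economically may still be a poor one for learning it neuron by neuron, so the two kinds of theorem can have different answers.

Chi (2025) obtained a constructive theorem for a multi-layer model called o1Neuro. Its neurons are indicators with at most two inputs, and its output neurons are added one at a time by boosting (Friedman, 2001). Theorem 1 of that paper assumes that $\boldsymbol X\in[0,1]^p$ has a bounded density and that $\mathbb E[Y\mid\boldsymbol X]$ is a finite sum of square-integrable functions of $k$ coordinates. It concludes that the population predictor converges if there are $L\ge2+\lceil\log_2k\rceil$ hidden layers. The accompanying remarks leave open the smallest sufficient depth, the rate of convergence, the effects of the dimension and the learning rate, and the comparison with non-sparse shallow networks.

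This paper addresses these questions for the same predictor. For two-input neurons, $k\ge2$, and interactions of smoothness $s$ in the ranges of Theorem 2, there are three regimes.

- If $L<\lceil\log_2k\rceil$, the predictor can remain identically zero.
- If $L=\lceil\log_2k\rceil$, it converges for every distribution of $\boldsymbol X$. The worst-case squared error with $M$ output neurons is $M^{-2s/d}$ up to a logarithm, for an explicit $d>k$.
- If $L>\lceil\log_2k\rceil$, the worst-case squared error is $M^{-2s/k}$ up to a logarithm. Further layers do not improve the exponent.

The middle regime separates constructive from nonconstructive approximation. With freely chosen output weights, the same architecture achieves $M^{-2s/k}$. With boosting weights, no choice of neurons does. The exponent is governed by a covering problem: when $k$ coordinates are covered by the first-layer neurons of a subnetwork, how many of those neurons must read a coordinate that no other one reads? This number is $d-k$.

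We also weaken the optimization hypothesis. The theorem of Chi (2025) requires each output neuron to be within a constant factor of the best possible one. We show that it is enough to compete with one new random neuron and one randomly chosen earlier neuron.

Section 1.1 discusses earlier work. Section 2 defines the model and the selection rules, and Section 3 states the results. The proofs are in the Supplementary Material.

### 1.1 Related Work

The closest result is Theorem 1 of Chi (2025). To our knowledge, the exponent of stagewise training as a function of depth and fan-in has not been determined before. We use ideas from the two literatures below.

#### 1.1.1 Approximation by Indicator Networks

Universality of non-sparse shallow networks goes back to Cybenko (1989) and Hornik et al. (1989). Lee et al. (1996) studied greedy learning of shallow networks with bounded fan-in. Petrushev (1998) and Mao et al. (2024) obtained rates for shallow networks on Sobolev classes, and Kong et al. (2025) studied the expressivity of deep indicator networks. These three papers concern best approximation, with no restriction on how the weights are found.

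Our upper bounds average a squared correlation over a family of sets and apply Plancherel's identity. This device is familiar from Radon transform methods (Mao et al., 2024) and discrepancy theory (Beck and Chen, 1987). What is new is a family of sets that is optimal under the depth and fan-in constraints, together with the proof of its optimality.

#### 1.1.2 Convergence of Greedy Algorithms

Jones (1987) and Temlyakov (2000) proved convergence of the pure and weak greedy algorithms, and we use Jones's subsequence argument. DeVore and Temlyakov (1996) obtained a rate by tracking the error together with the sum of the step lengths. Livshits (2004) treated larger target classes. Temlyakov (2023) proved sharp bounds for abstract dictionaries with shrinkage. Our threshold $\theta_0$ is the one in his Theorem 2.2, and our Lemma 3 is a variant of this line of argument. His lower bound, like ours, uses a target that is weakly correlated with every dictionary element. Klusowski and Siegel (2025) showed that the pure greedy algorithm is suboptimal on the convex hull of a worst-case dictionary. These results do not identify the exponent for a given architecture and smoothness class.

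Greedy methods that refit or rescale earlier coefficients have better guarantees (Barron et al., 2008; Siegel and Xu, 2022), but they define a different predictor. Our corrective rule borrows the idea of revisiting earlier terms from Livshits (2006) and Zhao and Yu (2007). Huang et al. (2006) studied shallow networks built from purely random neurons. Xu and Xu (2024) analyzed random candidates for the orthogonal greedy algorithm, with a number of candidates per step that grows polynomially in $M$.

### 1.2 Notation

Let $P$ be the law of $\boldsymbol X$, an arbitrary Borel probability measure on $[0,1]^p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. We assume $\mathbb EY^2<\infty$ and set $m(x)=\mathbb E[Y\mid\boldsymbol X=x]$. The subvector of $x$ indexed by $I$ is $x_I$, the number of nonzero entries of $v$ is $\|v\|_0$, and the Lebesgue measure of $A$ is $|A|$.

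For $s>0$ and $n=\lceil s\rceil-1$, the Hölder norm on $\mathbb R^k$ is
$$\|\phi\|_{C^s}=\max_{|\alpha|\le n}\|\partial^\alpha\phi\|_\infty+\max_{|\alpha|=n}\sup_{x\ne y}\frac{|\partial^\alpha\phi(x)-\partial^\alpha\phi(y)|}{\|x-y\|_2^{s-n}}.$$
For a function on $[0,1]^k$ we take the infimum over extensions that vanish outside $[-1,2]^k$. By Whitney's extension theorem this is equivalent to the usual norm. Unless stated otherwise, $C$ is a positive constant that depends only on $(k,s,w,L)$ and may change between occurrences. In particular, it never depends on $p$, $P$ or $M$.

## 2 o1Neuro: Model and Selection Rules

### 2.1 Population o1Neuro Model

Fix a depth $L\ge1$ and a fan-in $w\ge2$; Chi (2025) takes $w=2$. Layer $0$ consists of the coordinates of $x$. A neuron in layer $l\in\{1,\dots,L\}$ maps the output $y$ of layer $l-1$ to
$$\boldsymbol 1\{v^\top y>z\},\qquad\|v\|_2=1,\quad\|v\|_0\le w,\quad z\in\mathbb R.$$
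Layer $L$ contains the output neurons $f_1,\dots,f_M$. Let $\mathcal G$ be the set of all functions that an output neuron can compute. As in Chi (2025), layer $l$ has at least $w^{L-l}M$ neurons, so each $f_h$ can be chosen freely in $\mathcal G$.

Put $N=w^{L-1}$. We need two properties of $\mathcal G$.

- **(F1)** Each $g\in\mathcal G$ is a Boolean function of at most $N$ first-layer neurons. Hence it depends on at most $w^L$ coordinates.
- **(F2)** $\mathcal G$ contains the indicator of every intersection of at most $N$ half-spaces $\{v^\top x>z\}$ with $1\le\|v\|_0\le w$. This holds because one neuron can compute the conjunction of up to $w$ bits.

Let $\Pi_g$ be the orthogonal projection of $L^2(P)$ onto the span of $\boldsymbol 1\{g=0\}$ and $\boldsymbol 1\{g=1\}$. For a learning rate $\gamma\in(0,1]$, set $m_0=0$ and
$$m_h=m_{h-1}+\gamma\,\Pi_{f_h}r_{h-1},\qquad r_h=m-m_h.\tag{1}$$
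Then $m_M$ is the population predictor of Chi (2025), and $W_h(g)=\|\Pi_gr_{h-1}\|^2$ is the score used there. We write $T_h=1+\gamma h$.

#### 2.1.1 Greedy Selection

For $t\in(0,1]$, the sequence $(f_h)$ is *$t$-greedy* if, for every $h$,
$$W_h(f_h)\ge t\sup_{g\in\mathcal G}W_h(g).\tag{2}$$
This is the selection inequality in Theorem 1 of Chi (2025). The population optimal o1Neuro is the case $t=1$.

One way of using the freedom in (2) will be important. Collect the terms of $m_h$ by neuron:
$$m_h=\sum_gb_{g,h},\qquad b_{g,h}=\gamma\sum_{i\le h:\,f_i=g}\Pi_gr_{i-1}.$$
A previously selected neuron $g$ is *reducing* at step $h$ if $\|b_{g,h-1}+\gamma\Pi_gr_{h-1}\|\le\|b_{g,h-1}\|$. For $t\le1/2$, a *corrective* sequence selects a reducing neuron satisfying (2) whenever there is one. Otherwise it selects any neuron satisfying (2) with $1/2$ in place of $t$. Corrective sequences always exist and are $t$-greedy.

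#### 2.1.2 Effective Dimension

Let $1\le k\le\min(p,w^L)$. Define $q$ as the least $j\in\{0,\dots,N\}\setminus\{N-1\}$ with $2k\le(N+j)w$. The *effective dimension* is
$$d=k+q,\qquad q=\begin{cases}\max\{0,\lceil2k/w\rceil-N\},&k\le(N-1)w,\\ N,&(N-1)w<k\le Nw.\end{cases}\tag{3}$$
Thus $d=k$ exactly when $L\ge2$ and $k\le w^L/2$.

### 2.2 Selection from Two Random Candidates

We now describe a family of neurons that serves both for sampling and in all our upper bounds. Partition each $k$-element set $I\subset\{1,\dots,p\}$ into nonempty blocks of three types:

- an H-block has at most $w$ coordinates and will use one half-space;
- an S-block has at most $w$ coordinates and will use two half-spaces;
- a T-block has more than $w$ and at most $3w/2$ coordinates and will use three half-spaces.

This can be done with at most $q$ H-blocks and at most $N$ half-spaces in total. Indeed, $N-q\ne1$ is a sum of twos and at most one three. Together with $q$ H-blocks, the corresponding blocks can hold $\lfloor(N+q)w/2\rfloor\ge k$ coordinates. Discard empty blocks, and turn a T-block that receives at most $w$ coordinates into an S-block.

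Fix $\Lambda\ge1$. For a block of size $b$ with variable $x\in[0,1]^b$, let $v$ range over $[-4\Lambda,4\Lambda]^b$ and consider the following sets.

- **H (half-space):** $\{v^\top x>z\}$, with $|z|\le4b\Lambda+1$.
- **S (slab):** $\{0<v^\top x-z<1\}$, with $z\in\mathbb R$.
- **T (triangular prism):** $\{(y_1-y_2,\,y_2-y_3)-z\in\Delta\}$, with $z\in\mathbb R^2$. Here $\Delta=\{u:u_1>0,\ u_2>0,\ u_1+u_2<1\}$, the block is split as evenly as possible into three groups, and $y_i=v_{(i)}^\top x_{(i)}$ is the contribution of group $i$.

Each of the three inequalities in T involves two groups, hence at most $\lceil2b/3\rceil\le w$ coordinates.

Let $A\subset[0,1]^p$ be the intersection of one such set from each block, and let $\nu$ be Lebesgue measure on all the parameters $(v,z)$. By (F2), $\boldsymbol 1_A\in\mathcal G$ for $\nu$-almost every parameter. Given $x$ and $v$, the offsets $z$ whose set contains $x$ have measure $1$ in type S, $1/2$ in type T, and between $1$ and $8b\Lambda+1$ in type H. Therefore
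$$0<\nu(A\ni x)\le C\Lambda^{d}\qquad\text{for all }x\in[0,1]^p.\tag{4}$$
Let $\pi_{I,\Lambda}$ be the law of $\boldsymbol 1_A$ when we draw $\boldsymbol X'\sim P$ and then draw the parameters uniformly subject to $\boldsymbol X'\in A$.

At step $h$, put $J=\lfloor d^{-1}\log_2T_h\rfloor$. Let $\pi_h$ be the mixture of the laws $\pi_{I,2^j}$ in which $I$ is uniform and, independently, $j\in\{0,\dots,J\}$ has probability proportional to $(J-j+1)^{-2}$. Given the past, draw two candidates:

1. a new neuron $g_h\sim\pi_h$;
2. an earlier neuron $g_h'=f_i$, where $i<h$ has probability proportional to $W_i(f_i)^{1/2}$.

The second candidate is omitted if no such weight is positive. A *two-candidate sequence* is any adapted choice of $f_h\in\mathcal G$ with
$$W_h(f_h)\ge t\max\{W_h(g_h),W_h(g_h')\}.\tag{5}$$
Condition (5) is weaker than (2). Keeping the better candidate satisfies it with $t=1$, and so does any further search that improves the score.

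## 3 Theoretical Results for o1Neuro

Theorem 1 determines the limit of the predictor at every depth. Theorem 2, our main result, determines the rate. Theorem 3 removes the global maximization.

### 3.1 Constructive Universal Approximation at Minimal Depth

Let $\mathcal H_k$ be the closed span in $L^2(P)$ of the functions that depend on at most $k$ coordinates. It contains all the classes $\mathcal L(k,R_0)$ of Chi (2025).

**Theorem 1.** *For every $P$, all $\gamma,t\in(0,1]$ and every $t$-greedy sequence, $m_M$ converges in $L^2(P)$ to the orthogonal projection of $m$ onto $\mathcal H_{\min(p,w^L)}$. In particular, $\|m_M-m\|\to0$ whenever $m\in\mathcal H_k$ and $k\le w^L$.*

*Conversely, suppose that $w^L<k\le p$, that $P$ is uniform, and that $m(x)=\prod_{i\le k}(x_i-1/2)$. Then $m_M=0$ for every $M$ and every choice of neurons.*

For $w=2$ and $k\ge2$, the minimal depth is therefore $\lceil\log_2k\rceil$. This is two layers fewer than in Chi (2025), and no density is needed. The case $k=2$, $L=1$ was anticipated in that paper.

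### 3.2 Sharp Approximation Rates

**Condition 1.** *The regression function has the form $m(x)=\sum_I\phi_I(x_I)$, where $I$ ranges over the $k$-element subsets of $\{1,\dots,p\}$ and $\sum_I\|\phi_I\|_{C^s}\le1$.*

The number of nonzero components is unrestricted. Define
$$\theta=\frac{2s}{d},\qquad\theta_0=\frac{(2-\gamma)\sqrt t}{2+(2-\gamma)\sqrt t}.$$

**Theorem 2.** *Let $1\le k\le\min(p,w^L)$, $s>0$, $\gamma\in(0,1]$ and $M\ge1$, and let $d$ be given by (3).*

*(i) If $P$ is uniform, there is an $m$ satisfying Condition 1 such that every choice of $f_1,\dots,f_M\in\mathcal G$ gives*
$$\|m_M-m\|^2\ge C^{-1}\big[(1+\gamma M)\log(2+\gamma M)\big]^{-2s/d}.$$

*(ii) Suppose that $\theta<\theta_0$. For every $P$, every $m$ satisfying Condition 1 and every $t$-greedy sequence,*
$$\|m_M-m\|^2\le C(1+\gamma M)^{-2s/d}.\tag{6}$$
*Here $C$ may also depend on $(t,\gamma)$, and the same $C$ is valid for all smaller learning rates.*

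*(iii) Suppose that $\theta<1$ and $t\le(1-\theta)^4/8$. Then (6) holds for every $P$, every $m$ satisfying Condition 1 and every corrective sequence. Here $C$ may also depend on $t$, but not on $\gamma$.*

**Table 1.** The effective dimension $d$ for $w=2$. A dash means that convergence can fail.

| | $k=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $L=1$ | 2 | 3 | – | – | – | – | – | – |
| $L=2$ | 1 | 2 | 5 | 6 | – | – | – | – |
| $L=3$ | 1 | 2 | 3 | 4 | 6 | 8 | 11 | 12 |
| $L\ge4$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

The ambient dimension $p$ affects neither the exponent nor the constants. In the stated ranges, the learning rate enters the rate only through $\gamma M$. Theorem 2 also compares sparse and non-sparse networks. A non-sparse network with one hidden layer has $d=k+1$. A two-input network has $d=k$ once $L\ge\max\{2,1+\lceil\log_2k\rceil\}$, so it is polynomially faster under boosting.

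The excess $d-k$ comes from the stagewise weights in (1). It disappears if the output weights are free.

**Corollary 1.** *Let $k\le\min(p,w^L)$ and $s<k/2$, and assume Condition 1. For every $P$ and $M$, some linear combination of at most $3^NM+1$ elements of $\mathcal G$ has squared distance at most $CM^{-2s/k}$ from $m$.*

**Remark 1.** For $t=1$ we have $1/3\le\theta_0<1/2$, so part (ii) covers all $s<d/6$ at every learning rate. For smoother targets, one can apply the theorem with a smaller $s$. This gives every exponent below $\theta_0$ in (ii) and every exponent below $1$ in (iii). We do not know whether (6) holds for all $t$-greedy sequences when $\theta_0\le\theta<1$. The exact rate for $s\ge d/2$ and the need for the logarithm in (i) also remain open.

### 3.3 Sure Convergence with Two Candidates

**Theorem 3.** *Let $1\le k\le\min(p,w^L)$, let $P$ be arbitrary, and let $(f_h)$ be a two-candidate sequence with $\gamma,t\in(0,1]$. If $m\in\mathcal H_k$, then $\|m_M-m\|\to0$ almost surely. If Condition 1 holds and $\theta<\theta_0$, then*
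$$\mathbb E\|m_M-m\|^2\le C\binom pk(1+\gamma M)^{-2s/d},$$
*where $C$ may also depend on $(t,\gamma)$.*

A single pass with $2M$ score evaluations thus attains an exponent that, by Theorem 2(i), exhaustive search cannot improve. The sampler does not need to know $s$. The cost of sampling in this bound is the factor $\binom pk$.

**Remark 2.** Since $P$ is arbitrary, the upper bounds also apply to empirical distributions. They then concern the fit on the training points, and we make no claim about generalization from noisy data. Our sampler differs from the one implemented by Chi (2025), whose sure convergence theorem fixes the sample and $M$ and lets the number of update rounds tend to infinity.

---

# Supplementary Material

Section A derives the main results from three lemmas. Section B proves these lemmas and a supporting Fourier estimate.

## A Proofs of Main Results

Write
$$a_h=\|r_h\|^2,\qquad c_h=W_h(f_h)^{1/2},\qquad B_h=\gamma\sum_{i\le h}c_i,\qquad\sigma_h=\sup_{g\in\mathcal G}W_h(g)^{1/2}.$$
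For any choice of neurons, (1) gives the identity below. The two inequalities follow from $2-\gamma\ge1$ and Cauchy–Schwarz:
$$a_h=a_{h-1}-\gamma(2-\gamma)c_h^2,\qquad\gamma\sum_hc_h^2\le a_0,\qquad B_h\le\sqrt{T_ha_0}.\tag{A.1}$$
Since each $\Pi_{f_i}$ is an orthogonal projection,
$$|\langle r_{h-1},m_{h-1}\rangle|\le\gamma\sum_{i<h}c_i\,W_h(f_i)^{1/2}\le B_{h-1}\sigma_h.\tag{A.2}$$
Under Condition 1 we have $a_0\le1$.

### A.1 Proof of Theorem 1

The following lemma is proved in Section B.1.

**Lemma 1.** *Let $k\le\min(p,w^L)$ and $s<d/2$. There is $D=D(k,s,w,L)$ such that, for every $\bar m$ satisfying Condition 1, every $r\in L^2(P)$ and every $h\ge1$,*
$$|\langle r,\bar m\rangle|\le DT_h^{-\theta/2}\big(\|r\|+\sqrt{T_h}\,\sigma\big).$$
*This holds both with $\sigma^2=\sup_{g\in\mathcal G}\|\Pi_gr\|^2$ and with $\sigma^2=\binom pk\mathbb E_{g\sim\pi_h}\|\Pi_gr\|^2$.*

Suppose that $\|m-\bar m\|\le\epsilon$ and that $\bar m/\kappa$ satisfies Condition 1, for some $\kappa>0$ and $s<d/2$. Decompose
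$$a_{h-1}=\langle r_{h-1},m-\bar m\rangle+\langle r_{h-1},\bar m\rangle-\langle r_{h-1},m_{h-1}\rangle.$$
A $t$-greedy sequence has $\sigma_h\le t^{-1/2}c_h$. Hence Lemma 1 and (A.2) give
$$a_{h-1}\le\epsilon\sqrt{a_0}+\kappa Dt^{-1/2}T_h^{-\theta/2}\big(\sqrt{a_{h-1}}+\sqrt{T_h}\,c_h\big)+t^{-1/2}B_{h-1}c_h.\tag{A.3}$$

Now take $k=\min(p,w^L)$ and $s=1/4$. By (F1), the range of every $\Pi_g$ lies in $\mathcal H_k$. Replacing $m$ by its projection onto $\mathcal H_k$ therefore changes neither the scores nor the iterates, and we may assume $m\in\mathcal H_k$.

Polynomials are dense in $L^2$ of any Borel probability measure on a cube. So for each $\epsilon>0$ we can take $\bar m$ to be a finite sum of $k$-variate polynomials, and (A.3) holds with some finite $\kappa$. Since $\sum_hc_h^2<\infty$, there is a subsequence along which $T_hc_h^2\to0$. By (A.1), the last two terms of (A.3) tend to zero along it. As $a_h$ is nonincreasing, $\lim_ha_h\le\epsilon\sqrt{a_0}$. Letting $\epsilon\to0$ proves the first assertion.

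For the converse, (F1) shows that each $g\in\mathcal G$ ignores one of $x_1,\dots,x_k$. Integrating over that coordinate gives $\Pi_gm=0$. By induction, $m_h=0$ for all $h$. ∎

### A.2 Proof of Theorem 2

We use two more lemmas, proved in Sections B.2 and B.3.

**Lemma 2.** *Let $P$ be uniform, $k\le\min(p,w^L)$ and $s>0$. For every integer $\Lambda\ge2$ there is a function $F$ of $x_1,\dots,x_k$ with*
$$\|F\|^2=\Lambda^k,\qquad\|F\|_{C^s}\le C\Lambda^{s+k/2},\qquad\sup_{g\in\mathcal G}\|\Pi_gF\|^2\le C\Lambda^{-q}\log\Lambda.$$

**Lemma 3.** *Let $\theta\in(0,1)$, $\alpha,\beta>0$ and $\zeta\ge0$ satisfy*
$$2\beta\theta<(\alpha-\zeta\theta)(1-\theta).\tag{A.4}$$
*Let $\gamma\in(0,1]$, $T_j=1+\gamma j$ and $D\ge0$. Suppose that nonnegative numbers satisfy $B_0=0$ and, for $1\le j\le n$,*
$$a_j'\le a_{j-1},\qquad B_j'\le B_{j-1},\qquad a_j\le a_j'-\gamma\alpha c_j^2,\qquad B_j\le B_j'+\gamma c_j,$$
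$$a_j'\le DT_j^{-\theta/2}\Big(\sqrt{a_j'}+\sqrt{T_j}\,c_j\Big)+\beta B_j'c_j+\zeta T_jc_j^2.\tag{A.5}$$
*Then $a_n+B_n^2/T_n\le C(a_0+D^2)T_n^{-\theta}$, where $C$ depends only on $(\theta,\alpha,\beta,\zeta)$.*

**Part (i).** Let $m=F/\|F\|_{C^s}$, with $F$ from Lemma 2. Then Condition 1 holds, $\|m\|^2\ge C^{-1}\Lambda^{-2s}$, and
$$\|\Pi_gm\|\le\eta\|m\|\quad\text{for all }g\in\mathcal G,\qquad\text{where }\eta^2=C\Lambda^{-d}\log\Lambda.$$
For any choice of neurons, (A.1) gives
$$\langle m,m_M\rangle=\gamma\sum_{h\le M}\langle\Pi_{f_h}m,\Pi_{f_h}r_{h-1}\rangle\le\eta\|m\|B_M\le\eta\sqrt{T_M}\,\|m\|^2.$$
Take $\Lambda=\lceil K(T_M\log(1+T_M))^{1/d}\rceil$ with $K\ge3$. Then $\eta^2T_M\le CK^{-d}\log K$, which is at most $1/4$ for a large constant $K$. It follows that
$$\|m\|\,\|m-m_M\|\ge\langle m,m-m_M\rangle\ge\|m\|^2/2.$$
Hence $\|m-m_M\|^2\ge\|m\|^2/4\ge C^{-1}\Lambda^{-2s}$, which is the claim.

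**Part (ii).** Use (A.3) with $\bar m=m$, $\epsilon=0$ and $\kappa=1$. Apply Lemma 3 with $a_j'=a_{j-1}$, $B_j'=B_{j-1}$, $\alpha=2-\gamma$, $\beta=t^{-1/2}$ and $\zeta=0$. Condition (A.4) is then exactly $\theta<\theta_0$. The same $\alpha$ is admissible for every smaller learning rate, and so is the resulting constant.

**Part (iii).** Let $V_h=\sum_g\|b_{g,h}\|$, so that $V_h\le V_{h-1}+\gamma c_h$. Call a step *forward* if no reducing neuron satisfies (2), and let $1=h_1<h_2<\cdots$ be the forward steps. The other steps introduce no new neuron and increase neither $a_h$ nor $V_h$.

Consider $h=h_j$. Then $\sigma_h^2\le2c_h^2$, and at most $j-1$ distinct neurons have been used. If such a neuron $g$ is reducing, then $W_h(g)<t\sigma_h^2$, so
$$-\langle r_{h-1},b_{g,h-1}\rangle\le\sqrt{2t}\,c_h\|b_{g,h-1}\|.$$
If it is not reducing, expanding $\|b_{g,h-1}+\gamma\Pi_gr_{h-1}\|^2>\|b_{g,h-1}\|^2$ gives
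$$-\langle r_{h-1},b_{g,h-1}\rangle\le\tfrac\gamma2W_h(g)\le\gamma c_h^2.$$
Sum these bounds over $g$, and apply Lemma 1 with index $j$ to $\langle r_{h-1},m\rangle$. We obtain
$$a_{h-1}\le\sqrt2DT_j^{-\theta/2}\big(\sqrt{a_{h-1}}+\sqrt{T_j}\,c_h\big)+\sqrt{2t}\,V_{h-1}c_h+T_jc_h^2.$$

Apply Lemma 3 along the forward steps. Its primed variables are $(a_{h_j-1},V_{h_j-1})$, and its unprimed variables are $(a_{h_j},V_{h_j},c_{h_j})$, with $h_0=0$. Take $\alpha=\zeta=1$ and $\beta=\sqrt{2t}\le(1-\theta)^2/2$, so that (A.4) holds. The lemma yields $V_{h_j}^2\le CT_j^{1-\theta}$. Since $j\le h_j$ and $V$ does not increase between forward steps,
$$V_h^2\le CT_h^{1-\theta}\qquad\text{for all }h.$$

Every step is $t$-greedy, so
$$|\langle r_{h-1},m_{h-1}\rangle|\le V_{h-1}\sigma_h\le Ct^{-1/2}T_h^{(1-\theta)/2}c_h.$$
Together with Lemma 1, this gives
$$a_{h-1}\le D'T_h^{-\theta/2}\big(\sqrt{a_{h-1}}+\sqrt{T_h}\,c_h\big)$$
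for every $h$, with $D'=D'(k,s,w,L,t)$. Apply Lemma 3 again, now along all steps as in part (ii), with $\alpha=1$, $\beta=(1-\theta)/2$ and $\zeta=0$. This proves (6). ∎

### A.3 Proof of Corollary 1

Let $\mathcal G'$ consist of the indicators of intersections of at most $N$ slabs $\{z<v^\top x<z+1\}$ with $1\le\|v\|_0\le w$. In Section 2.2, partition each $I$ into $\lceil k/w\rceil\le N$ S-blocks. The resulting indicators lie in $\mathcal G'$ for almost every parameter, and (4) holds with $d=k$.

The proofs of Lemma 1 and Theorem 2(iii) use no other property of the dictionary. With $\gamma=1$, they give an approximant with squared error at most $CM^{-2s/k}$ in the span of the constant function and $M$ elements of $\mathcal G'$.

The indicator of a slab equals $\boldsymbol 1\{v^\top x>z\}+\boldsymbol 1\{-v^\top x>-z-1\}-1$, and the constant $1$ belongs to $\mathcal G$. Expanding the products and using (F2) writes each element of $\mathcal G'$ as a combination of at most $3^N$ elements of $\mathcal G$. ∎

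### A.4 Proof of Theorem 3

Let $\mathbb E_h$ denote expectation given the history before step $h$, and put $\tau_h=(\mathbb E_hc_h^2)^{1/2}$. By (5),
$$\mathbb E_{g\sim\pi_h}W_h(g)\le\tau_h^2/t.$$
If $B_{h-1}>0$, the second candidate has index $i$ with probability $\gamma c_i/B_{h-1}$. The first inequality in (A.2), Jensen's inequality and (5) then give
$$|\langle r_{h-1},m_{h-1}\rangle|\le B_{h-1}\,\mathbb E_h\big[W_h(g_h')^{1/2}\big]\le t^{-1/2}B_{h-1}\tau_h.$$
If $B_{h-1}=0$, the left side vanishes. By the second form of Lemma 1, (A.3) therefore holds with $c_h$ replaced by $\tau_h$ and $D$ replaced by $D\binom pk^{1/2}$.

Set $\bar a_h=\mathbb Ea_h$, $\bar c_h=(\mathbb Ec_h^2)^{1/2}$ and $\bar B_h=\gamma\sum_{i\le h}\bar c_i$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E\sqrt{a_{h-1}}\le\sqrt{\bar a_{h-1}},\qquad\mathbb E\tau_h\le\bar c_h,\qquad\mathbb E[B_{h-1}\tau_h]\le\bar B_{h-1}\bar c_h.$$
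So the deterministic sequences $(\bar a_h,\bar B_h,\bar c_h)$ satisfy (A.1) and (A.3), with $D\binom pk^{1/2}$ in place of $D$.

If $m\in\mathcal H_k$, the subsequence argument of Section A.1 shows that $\bar a_h\to0$. Since $a_h$ is nonnegative and nonincreasing, $a_h\to0$ almost surely. Under Condition 1, Lemma 3 applies as in the proof of Theorem 2(ii) and gives the stated rate. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

By the triangle inequality, it suffices to treat $\bar m(x)=\phi(x_I)$, where $\phi:\mathbb R^k\to\mathbb R$ vanishes outside $[-1,2]^k$ and $\|\phi\|_{C^s}\le2$.

Fix a real Schwartz function $\chi$ whose Fourier transform is supported in $[-1,1]^k$ and equals $1$ near the origin. Then $\int\chi=1$, and all higher moments of $\chi$ vanish. Put $\phi_j=\phi*2^{jk}\chi(2^j\cdot)$.

For fixed $y$, consider the remainder in the Taylor expansion of $\phi(x-y)$ about $x$ to order $\lceil s\rceil-1$. It is bounded by $C\|y\|_2^s$, and as a function of $x$ it vanishes outside a set of measure at most $2\cdot3^k$. Integrating it against the kernel gives
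$$\sup|\phi-\phi_j|+\|\phi-\phi_j\|_{L^2(\mathbb R^k)}\le C2^{-js}.$$
Let $u_0=\phi_0$ and $u_j=\phi_j-\phi_{j-1}$ for $j\ge1$. Each $u_j$ is a Schwartz function with spectrum in $[-2^j,2^j]^k$, and $\|u_j\|_{L^2(\mathbb R^k)}\le C2^{-js}$. Fourier inversion, Cauchy–Schwarz and Lemma 4 in Section B.4 yield
$$\Big|\int r(x)u_j(x_I)\,dP\Big|\le C2^{j(d/2-s)}S_j^{1/2},\qquad S_j=\mathbb E_{g\sim\pi_{I,2^j}}\|\Pi_gr\|^2.$$

Let $J=\lfloor d^{-1}\log_2T_h\rfloor$. For $j\le J$, the pair $(I,j)$ has weight at least $\frac12\binom pk^{-1}(J-j+1)^{-2}$ in $\pi_h$. Thus $S_j\le2(J-j+1)^2\sigma^2$ for either definition of $\sigma$. Since $\phi=(\phi-\phi_J)+\sum_{j\le J}u_j$ and $s<d/2$,
$$|\langle r,\bar m\rangle|\le C2^{-Js}\|r\|+C\sigma\sum_{j=0}^J(J-j+1)2^{j(d/2-s)}\le C2^{-Js}\big(\|r\|+2^{Jd/2}\sigma\big).$$
The lemma follows from $T_h^{1/d}/2<2^J\le T_h^{1/d}$. ∎

### B.2 Proof of Lemma 2

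Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. The functions
$$\psi_j(x)=\sqrt{3\Lambda}\,\psi(3\Lambda x-\Lambda-j),\qquad j=0,\dots,\Lambda-1,$$
are orthonormal and are supported in disjoint subintervals of $(1/3,2/3)$ of length $1/(3\Lambda)$. For $\mathbf j\in\{0,\dots,\Lambda-1\}^k$, let $\Psi_{\mathbf j}(x)=\prod_i\psi_{j_i}(x_i)$. Put
$$F=\sum_{\mathbf j}\varepsilon_{\mathbf j}\Psi_{\mathbf j},$$
with signs $\varepsilon_{\mathbf j}=\pm1$ to be chosen.

For any signs, $\|F\|^2=\Lambda^k$, and the derivatives of $F$ of order $i\le\lceil s\rceil$ are bounded by $C\Lambda^{i+k/2}$. Interpolating between orders $\lceil s\rceil-1$ and $\lceil s\rceil$ gives the Hölder bound. It remains to bound $\|\Pi_gF\|$.

Let $\mathcal A$ be the family of intersections of $N$ sets $\{x\in[0,1]^k:v^\top x>z\}$ with $\|v\|_0\le w$. We allow $v=0$, which gives the empty set or the whole cube.

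**Step 1: a covering bound.** Suppose that $N$ sets $S_1,\dots,S_N\subset\{1,\dots,k\}$, each of size at most $w$, cover $\{1,\dots,k\}$. Call a coordinate *private* if it lies in exactly one of them. Let $j$ be the number of sets that contain a private coordinate. We claim that $j\ge q$.

At most $jw$ coordinates are private, and every other coordinate is covered at least twice. Counting incidences gives $2k-jw\le Nw$. If $j\ne N-1$, the definition of $q$ gives $j\ge q$. If $j=N-1$, the set without a private coordinate is contained in the union of the others, so $k\le(N-1)w$. Then $N\ge2$ and $q\le N-2<j$.

**Step 2: a variance bound.** We show that every $A\in\mathcal A$ satisfies
$$\sum_{\mathbf j}\Big(\int_A\Psi_{\mathbf j}\Big)^2\le\Lambda^{-q}|A|.\tag{B.1}$$
If some coordinate occurs in none of the inequalities defining $A$, all the integrals vanish because $\int\psi=0$. Otherwise, apply Step 1 to the supports of the $N$ weight vectors. After relabeling, $x_i$ occurs only in the $i$th inequality for each $i\le q$.

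Fix $y=(x_{q+1},\dots,x_k)$. The section $A_y\subset[0,1]^q$ is either empty or a product $E_1\times\dots\times E_q$, where each $E_i$ is the intersection of $[0,1]$ with a half-line. For such a set $E$, the integral $\int_E\psi_j$ vanishes unless the endpoint of the half-line lies in the interval carrying $\psi_j$. This happens for at most one $j$, and in that case $|E|\ge1/3$. Hence
$$\sum_j\Big(\int_E\psi_j\Big)^2\le\frac{\boldsymbol 1\{|E|\ge1/3\}}{3\Lambda}\le\frac{|E|}\Lambda.$$
By Bessel's inequality in $y$, the left side of (B.1) is at most
$$\int\sum_{j_1,\dots,j_q}\Big(\int_{A_y}\psi_{j_1}\otimes\dots\otimes\psi_{j_q}\Big)^2dy\le\Lambda^{-q}\int|A_y|\,dy=\Lambda^{-q}|A|.$$
When $q=0$, (B.1) is Bessel's inequality itself.

**Step 3: choice of signs.** A half-space that is neither empty nor the whole cube can be written with $\|v\|_\infty=1$ and $|z|\le k$. Round $z$ and the entries of $v$ to the nearest multiples of $1/K$, where $K=2N(k+1)\Lambda^d$. This does not enlarge the support of $v$. It changes the half-space only within $\{|v^\top x-z|\le(k+1)/K\}$, a set of measure at most $\Lambda^{-d}/N$.

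We obtain a finite family $\mathcal A_0\subset\mathcal A$ with $\log\#\mathcal A_0\le C\log\Lambda$, such that each $A\in\mathcal A$ has some $A_0\in\mathcal A_0$ with $|A\triangle A_0|\le\Lambda^{-d}$. Take independent uniform signs. By (B.1), Hoeffding's inequality and a union bound, with positive probability
$$\Big|\int_AF\Big|\le C\big(\Lambda^{-q}\log\Lambda\big)^{1/2}|A|^{1/2}\tag{B.2}$$
for all $A\in\mathcal A_0$. Fix such signs.

With a larger $C$, (B.2) extends to all $A\in\mathcal A$. To see this, recall that $\sup|F|\le C\Lambda^{k/2}$ and $d=k+q$. If $|A|\le\Lambda^{-d}$, then
$$\Big|\int_AF\Big|\le C\Lambda^{k/2}|A|\le C\Lambda^{-q/2}|A|^{1/2}.$$
If $|A|>\Lambda^{-d}$, then $|A_0|\le2|A|$, and replacing $A$ by $A_0$ changes the integral by at most $C\Lambda^{k/2-d}\le C\Lambda^{-q/2}|A|^{1/2}$.

**Step 4: output neurons.** Let $g\in\mathcal G$. By (F1), its first-layer neurons cut $[0,1]^p$ into at most $2^N$ cells, and $g$ is constant on each. For fixed $x_{k+1},\dots,x_p$, the section of a cell $A$ agrees with a member of $\mathcal A$ up to a null set. Integrating (B.2) over these coordinates and using Jensen's inequality gives
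$$\langle F,\boldsymbol 1_A\rangle^2\le C\Lambda^{-q}\log\Lambda\cdot P(A).$$
The range of $\Pi_g$ lies in the span of the cell indicators. Summing over the cells of positive measure,
$$\|\Pi_gF\|^2\le\sum_A\frac{\langle F,\boldsymbol 1_A\rangle^2}{P(A)}\le2^NC\Lambda^{-q}\log\Lambda.\qquad∎$$

### B.3 Proof of Lemma 3

Put $\lambda=\beta\theta/2$. For $\rho\in(\theta,1)$, $\delta\in(0,1)$ and $U_0\ge2$, write $\rho'=\rho/(1-\delta)$ and define the quadratic form
$$Q(c,u)=\big[\alpha-\lambda/U_0-\rho'(\zeta+\delta)\big]c^2-(2\lambda+\rho'\beta)\,cu+\lambda(1-\rho)u^2.$$
As $(\rho,\delta,1/U_0)\to(\theta,0,0)$, it tends to
$$(\alpha-\zeta\theta)c^2-2\beta\theta\,cu+\tfrac12\beta\theta(1-\theta)u^2,$$
which is positive definite by (A.4). We can therefore fix $\rho$ and $\delta$, and then a large $U_0$, so that $Q\ge0$ and
$$(1-\rho x)(1-x)^{-\theta}\le1-\tfrac12(\rho-\theta)x\qquad\text{for }0\le x\le1/U_0.\tag{B.3}$$
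These choices depend only on $(\theta,\alpha,\beta,\zeta)$.

Let $U_j=U_0+\gamma j$, so that $T_j\le U_j\le U_0T_j$, and set $\Phi_j=a_j+\lambda B_j^2/U_j$. Fix $j$ and abbreviate $a=a_j'$, $c=c_j$, $U=U_j$ and $u=B_j'/U$. Applying Young's inequality to both terms of (A.5) that contain $D$ gives
$$(1-\delta)a\le\beta B_j'c+(\zeta+\delta)T_jc^2+\frac{D^2}{2\delta}T_j^{-\theta}.$$
Hence, with $C_1=\rho'U_0^\theta/(2\delta)$,
$$\rho a/U\le\rho'\beta\,cu+\rho'(\zeta+\delta)c^2+C_1D^2U^{-1-\theta}.\tag{B.4}$$
The remaining hypotheses give
$$\Phi_j\le a+\lambda Uu^2+\gamma\big[-\alpha c^2+2\lambda cu+\lambda c^2/U_0\big].$$
Since $(U-\rho\gamma)/(U-\gamma)\ge1+(1-\rho)\gamma/U$, they also give
$$(1-\rho\gamma/U)\Phi_{j-1}\ge a+\lambda Uu^2+\gamma\big[-\rho a/U+\lambda(1-\rho)u^2\big].$$
Subtracting and using (B.4),
$$\Phi_j-(1-\rho\gamma/U)\Phi_{j-1}\le-\gamma Q(c,u)+C_1D^2\gamma U^{-1-\theta}\le C_1D^2\gamma U^{-1-\theta}.$$

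Let $K=\max\{U_0^\theta a_0,\ 2C_1D^2/(\rho-\theta)\}$, so that $\Phi_0\le KU_0^{-\theta}$. If $\Phi_{j-1}\le KU_{j-1}^{-\theta}$, then (B.3) with $x=\gamma/U$ gives
$$\Phi_j\le U^{-\theta}\big[K-\tfrac12K(\rho-\theta)x+C_1D^2x\big]\le KU^{-\theta}.$$
By induction, $\Phi_n\le KU_n^{-\theta}$. The lemma follows from $T_n\le U_n\le U_0T_n$. ∎

### B.4 Lemma 4 and Its Proof

**Lemma 4.** *Let $r\in L^2(P)$, let $I$ have $k$ elements, and let $\Lambda\ge1$. Then*
$$\int_{[-\Lambda,\Lambda]^k}\Big|\int r(x)e^{-\mathrm i\xi^\top x_I}\,dP(x)\Big|^2d\xi\le C\Lambda^d\,\mathbb E_{g\sim\pi_{I,\Lambda}}\|\Pi_gr\|^2.$$

*Proof.* First consider one block of size $b$, and write $A_{v,z}$ for its sets. We claim that every finite complex measure $\mu$ on $[0,1]^b$, with $\hat\mu(\xi)=\int e^{-\mathrm i\xi^\top x}d\mu(x)$, satisfies
$$\int_{[-\Lambda,\Lambda]^b}|\hat\mu(\xi)|^2d\xi\le C\iint|\mu(A_{v,z})|^2\,dz\,dv.\tag{B.5}$$

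*Type S.* The function $z\mapsto\mu(A_{v,z})$ is bounded and compactly supported. Its Fourier transform at $u$ is $\hat\mu(uv)\int_0^1e^{\mathrm iuy}dy$. For $u\in[1/4,1]$, the last factor has modulus at least $\cos1$. By Plancherel's identity, the double integral in (B.5) is at least
$$C^{-1}\int_{1/4}^1\int_{[-4\Lambda,4\Lambda]^b}|\hat\mu(uv)|^2\,dv\,du.$$
The map $v\mapsto uv$ has Jacobian at most $1$, and its image contains $[-\Lambda,\Lambda]^b$. This proves (B.5).

*Type T.* The Fourier transform of $z\mapsto\mu(A_{v,z})$ at $u\in\mathbb R^2$ is
$$\hat\mu\big(u_1v_{(1)},\,(u_2-u_1)v_{(2)},\,-u_2v_{(3)}\big)\int_\Delta e^{\mathrm iu^\top y}dy.$$
For $u\in[1/4,1/3]\times[2/3,1]$, the last factor has modulus at least $(\cos1)/2$, and the numbers $u_1$, $u_2-u_1$ and $u_2$ all lie in $[1/4,1]$. Plancherel's identity and the change of variables in $v$ apply as before.

*Type H.* The slab $\{z<v^\top x<z+1\}$ misses the cube unless $-4b\Lambda-1<z<4b\Lambda$. For such $z$, both $z$ and $z+1$ are admissible offsets of type H. For fixed $v$ and all but countably many $z$, the slab has measure
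$$\mu\{v^\top x>z\}-\mu\{v^\top x>z+1\}.$$
So the double integral for type S is at most four times the one for type H, and (B.5) follows.

Now let $I_1,\dots,I_n$ be the blocks of $I$. We replace frequencies by sets one block at a time. At stage $l$, fix sets $A_i$ for $i<l$ and frequencies $\xi_i$ for $i>l$, and apply (B.5) to the complex measure
$$E\mapsto\int r(x)\,\boldsymbol 1_E(x_{I_l})\prod_{i<l}\boldsymbol 1_{A_i}(x_{I_i})\prod_{i>l}e^{-\mathrm i\xi_i^\top x_{I_i}}\,dP(x).$$
Then integrate over the fixed variables, using Tonelli's theorem. After $n$ stages, the left side of the lemma is bounded by $C\int\langle r,\boldsymbol 1_A\rangle^2d\nu$.

Finally, $\langle r,\boldsymbol 1_A\rangle^2\le P(A)\|\Pi_{\boldsymbol 1_A}r\|^2$. By Tonelli's theorem, (4) and the definition of $\pi_{I,\Lambda}$,
$$\int\langle r,\boldsymbol 1_A\rangle^2d\nu\le\int\!\!\int_{A\ni x}\|\Pi_{\boldsymbol 1_A}r\|^2\,d\nu\,dP(x)\le C\Lambda^d\,\mathbb E_{g\sim\pi_{I,\Lambda}}\|\Pi_gr\|^2.\qquad∎$$
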